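# Long-horizon stability and instability of non-iterative distributed MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the prediction horizon affects the non-iterative data-driven distributed model predictive control (MPC) scheme of Köhler et al. (2022), for stabilisable and observable linear subsystems without feed-through and with exact data. Near the origin, the plant state and the communicated plans obey a linear recursion. We give a frequency-domain condition under which the number of its unstable modes grows linearly with the horizon, for every fixed quadratic terminal cost. The 64-subsystem example of Köhler et al. satisfies this condition. In the other direction, suppose that the coupling enters through the control inputs, its first Markov parameter is Schur stable, and local Riccati terminal costs are used. Then a weighted coupling gain below two gives local exponential stability, uniformly over all long horizons, whatever the subsystem dynamics. The constant two cannot be improved. For identical first-order subsystems with Riccati terminal costs, we determine the limit of the closed-loop spectral radius.

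**Keywords:** Predictive control, distributed control, data-based control, prediction horizon, Toeplitz operators.

## 1. Introduction

In non-iterative distributed MPC, each subsystem optimises once per sampling instant against the plans that its neighbours announced one step earlier. Guarantees are usually obtained by limiting or bounding the deviation from these plans, see e.g. (Dunbar, 2007; Farina and Scattolini, 2012; Noroozi and Sharifi, 2026). Köhler et al. (2022) developed such a scheme from local input-output data and proved practical stability under weak-coupling assumptions. Their consistency constraints are inactive near the origin. Asymptotic stability therefore depends on the exchange of plans itself.

For a given horizon, stability of an unconstrained exchange can be tested on a matrix whose size grows with the horizon (Vaccarini et al., 2009). If best responses are instead iterated at each sampling instant, the iteration may diverge or its Nash equilibrium may be destabilising (Rawlings et al., 2020, Chapter 6). For exactly solved games, Salizzoni et al. (2026) show that a longer horizon can fail to stabilise, and that long horizons do stabilise if the Riccati recursion converges to a stabilising solution. These results do not describe a single exchange as the horizon grows.

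In this paper, we ask whether it is safe to lengthen the horizon in the scheme of Köhler et al. (2022). In general it is not. Theorem 1 gives a condition under which all long horizons are destabilising and no fixed quadratic terminal cost helps. This can happen although the plant is stable, the best-response iteration converges and the exactly solved game is stabilising. It also happens in the numerical example of Köhler et al. (Theorem 5). For Riccati terminal costs, we characterise horizon-uniform stability (Theorem 2), derive a sharp tuning rule for coupling through the inputs (Theorem 3), and solve the case of identical first-order subsystems (Theorem 4). All results are local, assume exact data and no feed-through, and concern the plant state together with the plans.

The analysis draws on ideas from other fields. Toeplitz operators describe waveform relaxation (Lumsdaine and Wu, 1997), and the eigenvalues of large Toeplitz matrices need not approach the operator spectrum (Schmidt and Spitzer, 1960). Our instability condition is a form of the pinching criterion for absolute instability (Briggs, 1964; Sandstede and Scheel, 2000), with the prediction index in the role of space. The link between moments of a symbol and its critical values goes back at least to Duistermaat and van der Kallen (1998).

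## 2. Preliminaries

The spectrum and spectral radius are denoted by $\operatorname{spec}$ and $\rho$, and $\mathrm i$ is the imaginary unit. Norms are Euclidean or induced. We write $\ell^2$ for the square-summable vector sequences on $\mathbb N_0$, and $(Sw)_k=w_{k+1}$ for the shift.

Let $\Psi$ be a continuous square matrix function on $|z|=1$ with Fourier series $\sum_j\Psi_jz^{-j}$. The block Toeplitz operators $[\Psi_{k-j}]$ with indices in $\{0,\dots,L-1\}$, $\mathbb N_0$ and $-\mathbb N_0$ are denoted by $T_L(\Psi)$, $T_+(\Psi)$ and $T_-(\Psi)$. Their norms are at most $\max\|\Psi(z)\|$. If $T_-(\Psi)$ is invertible, then so is $\Psi(z)$ for every $|z|=1$.

We use two known results.

**Lemma 1** (finite sections; Böttcher and Silbermann, 2006, Chapter 7). *Let an operator $\mathcal Z$ on $\mathbb C^N\oplus\ell^2$ differ from $\operatorname{diag}(0,T_+(\Psi))$ by a compact operator. Let $\mathcal Z_L$ be its compression to $\mathbb C^N$ and the first $L$ entries. The inverses $\mathcal Z_L^{-1}$ exist and are uniformly bounded for all large $L$ if and only if $\mathcal Z$ and $T_-(\Psi)$ are invertible.*

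The usual statement has $N=0$. To reduce to it, pad $\mathcal Z$ with an identity block and regard the finite summand as the first entries of the sequence.

**Lemma 2** (Beraha et al., 1975; Sokal, 2004). *Let polynomials $\Delta_L(\zeta)$ satisfy a second-order linear recurrence in $L$ with coefficients polynomial in $\zeta$. Write $\Delta_L=c_+\Lambda_+^{L-1}+c_-\Lambda_-^{L-1}$ where the characteristic roots $\Lambda_\pm$ differ. Suppose that none of $c_\pm,\Lambda_\pm$ vanishes identically and that $\Lambda_+/\Lambda_-$ is not constant. If $|\Lambda_+|=|\Lambda_-|$ at a point, or the coefficient of the larger root vanishes there, then this point is a limit of zeros of $\Delta_L$ as $L\to\infty$. Every other point has a neighbourhood without zeros for all large $L$.*

## 3. Non-iterative distributed MPC

### 3.1 Distributed system representation

Consider $M$ subsystems
$$x^i_{t+1}=A_{ii}x^i_t+B_{ii}u^i_t+\sum_{j\in\mathcal N_i}B_{ij}y^j_t,\qquad y^i_t=C_{ii}x^i_t,$$
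with $x^i_t\in\mathbb R^n$, $u^i_t\in\mathbb R^m$, $y^i_t\in\mathbb R^p$ and neighbours $\mathcal N_i$. In stacked form,
$$x_{t+1}=Ax_t+Bu_t+Ey_t,\qquad y_t=Cx_t, \tag{1}$$
where $A,B,C$ are block-diagonal and $E$ has blocks $B_{ij}$ for $j\in\mathcal N_i$ and zero blocks otherwise.

### 3.2 Optimisation problem and exchange of plans

Let $L\ge n$. At time $t$, the announced outputs are $w_k(t)=y^*_{k+1}(t-1)$ for $k=0,\dots,L-1$. The local problems of Köhler et al. (2022) are the independent blocks of
$$
\begin{aligned}
\min_u\quad&\sum_{k=0}^{L-1}\big(\|y_k\|_Q^2+\|u_k\|_R^2\big)+\sum_{i=1}^M\|\xi^i_L\|^2_{P_i}\\
\text{s.t.}\quad&x_{k+1}=Ax_k+Bu_k+Ew_k(t),\qquad y_k=Cx_k,
\end{aligned}\tag{2}
$$
where the prediction starts at the current state and $Q=\operatorname{diag}(Q_i)$, $R=\operatorname{diag}(R_i)$. The extended state $\xi^i_L$ collects $u^i_k$, $y^i_k$ and $w^j_k(t)$ for $j\in\mathcal N_i$ and $L-n\le k<L$.

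In addition, the scheme imposes $u^i_k\in\mathcal U_i$, a terminal constraint on $\xi_L^i$, and consistency constraints. The latter bound each of $\|u^i_k-u^{i,*}_{k+1}(t-1)\|^2$ and $\|y^i_k-w^i_k(t)\|^2$ by $\Omega_i$ plus a non-negative term. The first input is applied, the input plan is extended by a terminal controller, and $y^*_1,\dots,y^*_L$ are communicated, with $y_L^*=Cx_L^*$.

The following assumption is in force throughout.

**Assumption 1.**

1. Each $(A_{ii},B_{ii})$ is stabilisable and each $(A_{ii},C_{ii})$ is observable.
2. $Q_i,R_i\succ0$, $P_i\succeq0$ and $\Omega_i>0$. The input and terminal sets are neighbourhoods of the origin, and the terminal controllers are linear. None of these depends on $L$.
3. The data and initial windows are exact, and the local Hankel matrices parametrise all local trajectories of the required length (Willems et al., 2005).

By the third item, the data-driven predictions coincide with those in (2). The model is used only for analysis.

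By observability, $x^i_L$ is a fixed linear function of $\xi^i_L$. We speak of *Riccati terminal costs* if $\|\xi^i_L\|^2_{P_i}=\|x^i_L\|^2_{\Pi_i}$ is the optimal infinite-horizon cost of the uncoupled, unconstrained subsystem.

Put $s_t=(x_t,w(t))$. Without the additional constraints, (1) and (2) give a linear recursion
$$s_{t+1}=\mathcal A_Ls_t. \tag{3}$$

**Lemma 3.** *We have $\sup_L\|\mathcal A_L\|<\infty$. The constrained scheme follows (3) whenever $s_t$ and the stored input plan lie in a ball about the origin whose radius is independent of $L$. Its origin is thus locally exponentially stable if $\rho(\mathcal A_L)<1$ and unstable if $\rho(\mathcal A_L)>1$.*

**Proof.** A fixed feedback stabilising $(A,B)$ has cost at most $c\|s_t\|^2$ in (2), with $c$ independent of $L$. Hence the optimal input and output sequences, $\xi_L^*$ and $y^*_L$ are bounded by a fixed multiple of $\|s_t\|$. This proves the first claim. It also shows that the unconstrained minimiser satisfies all constraints if $s_t$ and the stored plan are small. The next stored plan is then a linear function of $s_t$ and does not enter (3). ∎

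Let $e_t=y_t-w_0(t)$ be the error of the first announced output. Then
$$x_{t+1}=x_1^*(t)+Ee_t,\qquad e_{t+1}=CE\,e_t. \tag{4}$$
In particular, $\operatorname{spec}(CE)\subseteq\operatorname{spec}(\mathcal A_L)$ for every $L$.

### 3.3 Frequency-domain description

Away from the ends of the horizon, the optimality conditions of (2) are $u_k=-R^{-1}B^\top\eta_{k+1}$ and
$$x_{k+1}=Ax_k-BR^{-1}B^\top\eta_{k+1}+Ew_k,\qquad \eta_k=C^\top QCx_k+A^\top\eta_{k+1}. \tag{5}$$
By stabilisability and observability, the pencil
$$\mathcal H(z)=\begin{bmatrix}zI-A&zBR^{-1}B^\top\\-C^\top QC&I-zA^\top\end{bmatrix}$$
is invertible on $|z|=1$. Thus, for square-summable $w$, (5) has a unique square-summable solution on $\mathbb Z$. The map from $w$ to the shifted output $(y_{k+1})_k$ has the symbol
$$\Phi(z)=z\begin{bmatrix}C&0\end{bmatrix}\mathcal H(z)^{-1}\begin{bmatrix}E\\0\end{bmatrix}=z\big(I+H(z)R^{-1}H(1/z)^\top Q\big)^{-1}G(z), \tag{6}$$
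where $H(z)=C(zI-A)^{-1}B$ and $G(z)=C(zI-A)^{-1}E$. By the matrix determinant lemma,
$$\chi(z,\zeta)=\det\mathcal H(z)\,\det\big(I-\zeta\Phi(z)\big)$$
is a polynomial. It depends neither on $L$ nor on the terminal ingredients.

**Lemma 4.** *The rank of $\mathcal A_L-\operatorname{diag}(0,T_L(\Phi))$ is bounded independently of $L$.*

**Proof.** Extend $w$ by zero and let $(\bar x,\bar\eta)$ be the square-summable solution of (5) on $\mathbb Z$. The conditions $\bar x_0=0$, $\bar\eta_L=0$ and $\bar\xi^i_L=0$ for all $i$ define a subspace of bounded codimension. For $w$ in this subspace, the restricted solution starts at zero, minimises the sum of stage costs, and has zero terminal cost. It therefore solves (2), and the second component of $\mathcal A_L(0,w)$ is $T_L(\Phi)w$. The plant state contributes only $nM$ further rows and columns. ∎

## 4. Closed-loop analysis

### 4.1 Instability for long horizons

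An eigenvalue of $\Phi$ of modulus above one on the unit circle means that some changes of plan are amplified. These changes may, however, travel out of the prediction window. The next definition describes a situation in which their growth persists.

**Definition 1.** A *ridge of height* $r>0$ is a holomorphic function $\psi$ on a connected open set $V\subseteq\mathbb C$ such that

1. $\chi(z,\psi(z))=0$ and $|\psi(z)|<1/r$ for all $z\in V$;
2. $\psi$ has a zero with $|z|<1$ and a zero with $|z|>1$.

In other words, the eigenvalue $1/\psi(z)$ of $\Phi(z)$ stays above $r$ in modulus while $z$ moves from a pole inside the unit circle to a pole outside.

**Theorem 1.** *Let Assumption 1 hold and suppose that a ridge of height $r$ exists. Then, for every choice of the $P_i\succeq0$, there are $c>0$ and $L_0$ such that $\mathcal A_L$ has at least $cL$ eigenvalues of modulus greater than $r$, counted with multiplicity, for all $L\ge L_0$. If $r\ge1$, the origin is unstable for all these horizons.*

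**Proof.** Suppose that, along a sequence $L\to\infty$, only $o(L)$ eigenvalues have modulus greater than $r$.

*Step 1: moments.* Fix $k\ge1$. By Lemmas 3 and 4, $\mathcal A_L^k-\operatorname{diag}(0,T_L(\Phi))^k$ has bounded rank and norm, and hence bounded trace. The Fourier coefficients of $\Phi$ are absolutely summable. Expanding $\operatorname{tr}T_L(\Phi)^k$ and using dominated convergence gives
$$\frac1L\operatorname{tr}\mathcal A_L^k\to\tau_k:=\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}\Phi(e^{\mathrm i\omega})^k\,d\omega .$$
All $nM+pML$ eigenvalues of $\mathcal A_L$ are uniformly bounded, so the supposition yields $|\tau_k|\le pMr^k$. Consequently,
$$\Theta(\zeta)=\exp\Big(-\sum_{k\ge1}\tau_k\zeta^k/k\Big)$$
is holomorphic on $|\zeta|<1/r$.

*Step 2: factorisation.* Write $\chi(z,\zeta)=\alpha(\zeta)\prod_j(z-z_j(\zeta))$, where $\alpha$ is the leading coefficient in $z$. Outside a finite set $\Sigma$, we have $\alpha\ne0$ and the roots are locally holomorphic with constant multiplicities.

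For small $\zeta$, no root lies on the unit circle and the number $N$ of roots inside is constant. For small $\zeta\notin\Sigma$,
$$\chi(z,\zeta)=z^N\Big[\alpha(\zeta)\prod_{\rm outer}(-z_j)\Big]\prod_{\rm inner}\Big(1-\frac{z_j}{z}\Big)\prod_{\rm outer}\Big(1-\frac z{z_j}\Big).$$
The polynomial $\chi(z,0)$ has the same form, with a constant $\alpha_0\neq0$ in place of the bracket. The logarithms of the factors in the last two products have mean zero on the unit circle. Averaging a continuous logarithm of $\chi(z,\zeta)/\chi(z,0)=\det(I-\zeta\Phi(z))$ therefore gives
$$\alpha(\zeta)\prod_{\rm outer}\big(-z_j(\zeta)\big)=\alpha_0\Theta(\zeta). \tag{7}$$

*Step 3: continuation.* The ridge $\psi$ is not constant, because it has a zero and $\chi(\cdot,0)\not\equiv0$. By the open mapping theorem, there are a small $\zeta_0\notin\Sigma$ and points $z_-,z_+\in V$ with $|z_-|<1<|z_+|$ and $\psi(z_\pm)=\zeta_0$.

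Join $z_+$ to $z_-$ by a path in $V$ that avoids the discrete set $\psi^{-1}(\Sigma)$. Its image under $\psi$ is a loop in $\{|\zeta|<1/r\}\setminus\Sigma$. Continuation along this loop permutes the roots of $\chi(\cdot,\zeta_0)$ and takes $z_+$ to $z_-$. The outer roots are thus replaced by equally many roots, at least one of which is inner. This strictly decreases the modulus of the left-hand side of (7). The right-hand side is single-valued, which is a contradiction. ∎

### 4.2 Uniform stability

**Definition 2.** The scheme is *uniformly stable* if there are $L_0$, $c$ and $\bar\rho<1$ such that $\|\mathcal A_L^t\|\le c\bar\rho^{\,t}$ for all $L\ge L_0$ and $t\in\mathbb N_0$.

By Lemma 3, this gives exponential stability of the constrained scheme on a ball that does not shrink with $L$.

For $w\in\ell^2$, consider (2) with $L=\infty$, no terminal cost and initial state $x$. By Assumption 1, the optimal state sequence $\mathcal X(x,w)\in\ell^2$ is a bounded linear function of $(x,w)$. Write its output as $\mathcal Ox+\mathcal Bw$ and define, in accordance with (4),
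$$\mathcal A_\infty(x,w)=\big(\mathcal X_1(x,w)+E(Cx-w_0),\ S\mathcal Ox+S\mathcal Bw\big).$$
The next lemma shows that, at infinite horizon, decay of the plan revisions already implies stability of the plant.

**Lemma 5.** *If $\rho(CE)<1$ and $\rho(S\mathcal B)<1$, then $\rho(\mathcal A_\infty)<1$.*

**Proof.** Along an orbit of $\mathcal A_\infty$, put $X(t)=\mathcal X(x_t,w(t))$ and $\delta(t)=w(t+1)-Sw(t)$. The principle of optimality gives $SX(t)=\mathcal X(X_1(t),Sw(t))$. By (4) and linearity,
$$D(t):=X(t+1)-SX(t)=\mathcal X(Ee_t,\delta(t)).$$
Taking outputs and shifting yields
$$\delta(t+1)=S\mathcal OEe_t+S\mathcal B\,\delta(t),\qquad e_{t+1}=CEe_t .$$
Hence $e_t$, $\delta(t)$ and $D(t)$ decay geometrically.

Since
$$x_t=X_t(0)+\sum_{j=0}^{t-1}D_{t-1-j}(j),$$
the $\ell^2$ norm of $(x_t)_t$ is at most $\|X(0)\|+\sum_j\|D(j)\|<\infty$. The recursion $w(t+1)=S\mathcal Ox_t+S\mathcal Bw(t)$ then gives $\sum_t\|w(t)\|^2<\infty$.

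We conclude by the standard argument (cf. Zabczyk, 1974). The function $\mathcal V(s)=\sum_t\|\mathcal A_\infty^ts\|^2$ is finite everywhere, so $\|s\|^2\le\mathcal V(s)\le c\|s\|^2$ by uniform boundedness. Thus $\mathcal V(\mathcal A_\infty s)\le(1-1/c)\mathcal V(s)$. ∎

**Theorem 2.** *Let Assumption 1 hold with Riccati terminal costs. The scheme is uniformly stable if and only if*
$$\rho(\mathcal A_\infty)<1\quad\text{and}\quad\rho(T_-(\Phi))<1. \tag{8}$$
*In particular, it suffices that $CE$, $S\mathcal B$ and $T_-(\Phi)$ have spectral radius below one, and it is necessary that $\rho(\Phi(z))<1$ for all $|z|=1$.*

**Proof.** If $w_k=0$ for $k\ge L$, the infinite-horizon cost from step $L$ onwards equals the Riccati terminal cost. Hence $\mathcal A_L$ is the compression of $\mathcal A_\infty$. Moreover, $\mathcal A_\infty-\operatorname{diag}(0,T_+(\Phi))$ has finite rank. This follows as in Lemma 4, where now only $\bar x_0=0$ is required.

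By Lemma 1, condition (8) is equivalent to the following property: for each $|\zeta|\le1$, the inverses $(I-\zeta\mathcal A_L)^{-1}$ exist and are uniformly bounded for all large $L$.

Uniform stability implies this property by the Neumann series. Conversely, since $\|\mathcal A_L\|$ is bounded, such a bound at one $\zeta$ extends to a neighbourhood. Compactness gives a common bound on a disc $|\zeta|\le1+\varepsilon$ for all $L\ge L_0$. Cauchy's estimate yields $\|\mathcal A_L^t\|\le c(1+\varepsilon)^{-t}$.

The last two claims follow from Lemma 5 and from the invertibility of $T_-(I-\zeta\Phi)$ for $|\zeta|\le1$. ∎

In a data-driven setting, a condition that does not involve the subsystem dynamics is desirable. We call the coupling *matched* if $B_{ij}=B_{ii}K_{ij}$, that is, $E=BK$. Define
$$\bar K=R^{1/2}KQ^{-1/2},\qquad\gamma=\inf_{d_1,\dots,d_M>0}\big\|[\,d_i\bar K_{ij}/d_j\,]\big\|.$$
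For $m=p=1$, let $\mu$ be the maximum of $\rho(U\bar K)$ over all diagonal unitary $U$. We have $\mu=\gamma=\rho(\bar K)$ if $\bar K$ is normal or entrywise non-negative, and $\mu=\gamma$ if $M\le3$ (Doyle, 1982). In these cases, the following condition is exact.

**Theorem 3.** *Fix $K$, $Q$ and $R$, and use Riccati terminal costs.*

*(a) If $\gamma<2$, the scheme is uniformly stable for all subsystems that satisfy Assumption 1, $E=BK$ and $\rho(CE)<1$.*

*(b) Let $m=p=1$. If $\mu\ge2$, there are stable subsystems with $E=BK$ and $CE=0$ for which the scheme is not uniformly stable. If $\rho(\bar K)>2$, they can be chosen such that $\rho(\mathcal A_L)>1$ for every $L\ge n$.*

**Proof.** (a) Multiplying the cost of subsystem $i$ by $d_i^2$ does not change $\mathcal A_L$. After this scaling and a change of input and output coordinates, we may assume $Q=I$, $R=I$ and $\|K\|<2$.

Let $(u,y)$ be optimal at infinite horizon for $x=0$ and a given $w$, and put $v=u+Kw$. For every real $\theta$, the input $\theta v-Kw$ produces the output $\theta y$. Thus $\theta^2\|y\|^2+\|\theta v-Kw\|^2$ is minimal at $\theta=1$, which gives
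$$\|y\|^2=\langle v,Kw-v\rangle=\tfrac14\|Kw\|^2-\|v-\tfrac12Kw\|^2 .$$
Hence $\|\mathcal B\|\le\|K\|/2<1$.

On the unit circle, away from the poles of $H$, we have $\Phi=z(I+HH^*)^{-1}HK$. The bound $\sigma/(1+\sigma^2)\le1/2$ on singular values, familiar from Tikhonov regularisation, gives $\|T_-(\Phi)\|\le\|K\|/2<1$. Theorem 2 applies.

(b) Normalise $Q=R=I$, so that $K=\bar K$. Take minimal realisations of
$$H_i(z)=\pm z^{-2}\,\frac{1-a_iz}{z-a_i},\qquad a_i\in(-1,1).$$
Then $CB=0$, and $H_i(\mathrm i)$ can be any unimodular number other than $\pm1$. Multiplying a maximiser $U$ by a unimodular scalar, we can therefore arrange $H(\mathrm i)=U$. Then $\rho(\Phi(\mathrm i))=\rho(UK)/2\ge1$, and Theorem 2 excludes uniform stability.

If $\rho(K)>2$, take $H_i(z)=z^{-2}$. The predictions satisfy $y_{k+2}=u_k+Kw_k$, so $u_0^*=-Kw_0/2$. On the invariant subspace $e_t=0$, the closed loop obeys $y_{t+2}=Ky_t/2$, which is unstable. ∎

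If every subsystem has relative degree at least two, then $CE=CBK=0$. In this case, (a) can be met for any matched coupling by increasing the output weights. For a fixed $L$, stability persists under a small perturbation that makes the $P_i$ positive definite.

### 4.3 First-order subsystems

We now show that the bound in Theorem 1 can be attained. Consider
$$x_{t+1}=ax_t+u_t+Fy_t,\qquad y_t=x_t,\qquad Q=qI,\quad R=I, \tag{9}$$
with real $a\ne0$, $q>0$ and an arbitrary coupling matrix $F$. Define
$$f_*=\sqrt{(1+q+a^2)^2-4a^2},\qquad N_f(\lambda)=(\lambda-a-f)(1-a\lambda)+q\lambda .$$
Let $\rho_0$ be the largest $|\lambda|$ such that $N_f(\lambda)=0$ and $|\lambda(\lambda-f)|<1$ for some $f\in\operatorname{spec}F$, or zero if there is no such $\lambda$.

For comparison, let $\mathcal J_L$ map $w$ to the solution $(y_0^*,\dots,y^*_{L-1})$ of (2) with zero initial state. This is the iteration matrix of repeated best responses at a fixed sampling instant.

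**Theorem 4.** *Let Assumption 1 hold for (9). For all terminal costs, $\liminf_L\rho(\mathcal A_L)\ge\rho(F)/f_*$. For Riccati terminal costs,*
$$\lim_{L\to\infty}\rho(\mathcal A_L)=\max\Big\{\rho(F),\ \frac{\rho(F)}{f_*},\ \rho_0\Big\},\qquad\lim_{L\to\infty}\rho(\mathcal J_L)=|a|\,\frac{\rho(F)}{f_*}.$$

**Proof.** *Lower bound.* By (6), $\Phi=F/g$ with $g(z)=N_0(z)/(z(1-az))$. This rational map has degree two, with one zero on each side of the unit circle. The equation $g(z)=1-\nu$ reads
$$a\nu z^2-(\nu+q+a^2)z+a=0 .$$
It has a double root for $\nu=(a\pm\mathrm i\sqrt q)^2$, where $|1-\nu|=f_*$. The preimage under $g$ of a disc containing a critical value is connected. Hence, for $f\in\operatorname{spec}F$ and $0<r<|f|/f_*$, the function $g/f$ is a ridge of height $r$ on $\{z\in\mathbb C:|g(z)|<|f|/r\}$. Theorem 1 gives the bound.

*Limit of $\rho(\mathcal A_L)$.* The Riccati weight $\Pi>q$ satisfies $(1+\Pi)(\Pi-q)=a^2\Pi$. Up to reordering, $\mathcal A_L$ and $\mathcal J_L$ have the form $I\otimes Z_0+F\otimes Z_1$. By triangularising $F$, it suffices to treat a complex scalar $f$ in its place. For $f=0$, we have $\mathcal J_L=0$, and the only non-zero eigenvalue of $\mathcal A_L$ is the stable root $a/(1+\Pi)$ of $N_0$.

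Let $f\ne0$. By (4), $f$ is an eigenvalue. For $\lambda\notin\{0,f\}$, put $\zeta=1/\lambda$ and $\nu=1-f\zeta$. An eigenvector has $w_k=\zeta x_{k+1}$, so the optimality conditions become
$$\nu x_{k+1}=ax_k-\eta_{k+1},\qquad\eta_k=qx_k+a\eta_{k+1},\qquad\eta_L=\Pi x_L .$$
The plant equation (4) becomes $\nu(\lambda x_0-x_1)=0$. A non-zero solution has $x_L\ne0$. Normalising $x_L=1$ and writing $X_j=x_{L-j}$ gives
$$X_0=1,\qquad X_1=\frac{\nu+\Pi}a,\qquad aX_{j+1}=(\nu+q+a^2)X_j-a\nu X_{j-1}. \tag{10}$$
Thus $\lambda$ is an eigenvalue if and only if $\Delta_L(\zeta):=X_L-\zeta X_{L-1}=0$.

The characteristic polynomial of (10) is $a\Lambda^2-(\nu+q+a^2)\Lambda+a\nu$, and the coefficients in Lemma 2 are
$$c_\pm=\pm\frac{(X_1-\Lambda_\mp)(\Lambda_\pm-\zeta)}{\Lambda_+-\Lambda_-}.$$
We examine the possible limits of zeros.

- At $\Lambda=X_1$, the characteristic polynomial equals $(\Pi-q)(\nu-1)/a$. It vanishes only for $\zeta=0$.
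- The number $\zeta\neq0$ is a characteristic root if and only if $N_f(\lambda)=0$. It is the larger root if and only if $|\zeta|^2>|\nu|$, that is, $|\lambda(\lambda-f)|<1$.
- The roots have equal modulus if and only if $(\nu+q+a^2)^2=4\theta^2a^2\nu$ for some $\theta\in[0,1]$. This means $\nu=(\theta a\pm\mathrm i\sqrt{q+a^2-\theta^2a^2})^2$, and then
$$|f\zeta|^2=|1-\nu|^2=(1+q+a^2)^2-4\theta^2a^2. \tag{11}$$

These computations also verify the hypotheses of Lemma 2. The minimum of (11) is $f_*^2$. Since the eigenvalues are uniformly bounded, the first limit follows.

*Limit of $\rho(\mathcal J_L)$.* An eigenvector for the eigenvalue $1/\zeta$ has $w_k=\zeta x_k$ and $x_0=0$. With $b=a+f\zeta$, the state equation is $x_{k+1}=bx_k-\eta_{k+1}$. For $b=0$, backward substitution leaves only the zero solution. For $b\ne0$, normalise $x_L=1$ and put $Y_j=b^jx_{L-j}$. Then
$$Y_0=1,\qquad Y_1=1+\Pi,\qquad Y_{j+1}=(1+q+ab)Y_j-abY_{j-1}, \tag{12}$$
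and the eigenvalue condition is $Y_L=0$.

The characteristic polynomial takes the value $a\Pi(a-b)$ at $Y_1$, so the coefficient of the larger root does not vanish for $\zeta\ne0$. The roots have equal modulus exactly when $ab=(\theta\pm\mathrm i\sqrt{1+q-\theta^2})^2$ with $\theta\in[0,1]$. Then $|af\zeta|^2=|ab-a^2|^2$ equals the right-hand side of (11). Since $\|\mathcal J_L\|$ is bounded by the proof of Lemma 3, Lemma 2 gives the second limit. ∎

With Riccati terminal costs, every eigenvector of $\mathcal A_L$ for $\lambda\notin\operatorname{spec}F\cup\{0\}$ has a non-zero plant component. Indeed, $x_0=0$ forces $x_1=0$, and then the whole solution vanishes.

## 5. Examples

### 5.1 Two first-order subsystems

Consider (9) with $q=0.01$, Riccati terminal costs and $F=f_0\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, so that $f=\pm\mathrm if_0$.

First let $a=0.8$ and $f_0=0.45$. The plant is stable, since $|a+f|<0.92$. The scheme is stable for $L=1$, where its eigenvalues are $f$ and $(a+f)/(1+\Pi)$. Nevertheless, Theorem 4 gives
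$$\lim\rho(\mathcal A_L)>1.11,\qquad\lim\rho(\mathcal J_L)<0.90 .$$

For long horizons, the best-response iteration therefore converges, and its limit is stabilising. To see the latter, set $\zeta=1$ in (12). The closed-loop pole $x_1/x_0=bY_{L-1}/Y_L$ tends to the smaller root of $N_f$, provided that the roots differ in modulus. On $|\lambda|=1$, we have $|(\lambda-a-f)(1-a\lambda)|>0.016>q$. By Rouché's theorem, one root lies inside the circle and the other outside. The instability is thus caused by exchanging shifted plans only once per step.

Now let $a=1.25$ and $f_0=0.55$. A root of $N_f$ with $|\lambda|\ge1$ satisfies $|\lambda-a-f|=q/|a-1/\lambda|\le0.04$, and hence $|\lambda(\lambda-f)|>1$. Thus $\rho_0<1$, and
$$\lim\rho(\mathcal A_L)<1,\qquad\lim\rho(\mathcal J_L)>1.13 .$$
Convergence of the iteration is therefore neither sufficient nor necessary for stability of the non-iterative scheme.

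### 5.2 A chain of 64 subsystems

Köhler et al. (2022) simulate, with $L=5$ and $Q_i=R_i=1$, the chain
$$x^i_{t+1}=\begin{bmatrix}1&0.2\\-0.25|\mathcal N_i|&0.85\end{bmatrix}x_t^i+\begin{bmatrix}0\\1\end{bmatrix}\Big(u^i_t+1.25\sum_{j\in\mathcal N_i}y^j_t\Big),\qquad y^i_t=\begin{bmatrix}0.2&0\end{bmatrix}x^i_t. \tag{13}$$
The coupling is matched with $K=1.25W$, where $W$ is the adjacency matrix of the path on 64 nodes. Moreover, $CE=0$ and $\gamma=2.5\cos(\pi/65)>2$.

**Theorem 5.** *Let Assumption 1 hold for (13) with $R_i=1$.*

*(a) If $Q_i=1$, then for every choice of terminal costs there is $c>0$ such that $\mathcal A_L$ has at least $cL$ eigenvalues of modulus greater than $1.1$ for all large $L$.*

*(b) If $Q_i=q\ge25/16$ and Riccati terminal costs are used, the scheme is uniformly stable.*

**Proof.** Part (b) follows from Theorem 3, since $\|W\|<2$. For (a), we construct a ridge of height $1.1$.

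*Step 1: the symbol.* We have $H_i(z)=0.04/(z\varphi_i(z))$. Here $\varphi_i(z)=\varphi(z):=z-1.85+0.95/z$ at interior nodes, and $0.95$ is replaced by $0.90$ at the two end nodes. By (6),
$$\Phi=\operatorname{diag}(1/g_i)\,W,\qquad g_i(z)=20\big(\varphi_i(z)+0.0016/\varphi_i(1/z)\big).$$
Put $v=25\varphi(1/z)$, $J(v)=0.8(v+1/v)$ and $h=z-1/z$. The interior and end values of $g_i$ are
$$g=J(v)+h,\qquad g_{\rm e}=J(v-1.25z)+2h .$$

We use $v$ as a coordinate on $|v|\le2$. Set $\beta=1.85+0.04v$ and let $\sigma$ be the principal square root of
$$3.8-\beta^2=0.3775-0.148v-0.0016v^2 .$$
Then $z=(\beta+\mathrm i\sigma)/1.9$ is an injective holomorphic function of $v$, and
$$h=\frac{\beta+39\,\mathrm i\sigma}{38},\qquad z-\frac3z=\frac{-37\beta+77\,\mathrm i\sigma}{38}.$$

For $\alpha>0$ and any complex $\sigma$, the identity $|\sigma^2-\alpha|^2=(|\sigma|^2-\alpha)^2+4\alpha(\operatorname{Im}\sigma)^2$ gives
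$$|\operatorname{Im}\sigma|\le|\sigma^2-\alpha|/(2\sqrt\alpha). \tag{14}$$
Since $|\sigma^2-0.3775|\le0.3024$, we obtain $|\sigma|\le0.825$, $\operatorname{Re}\sigma>0.27$ and $|\operatorname{Im}\sigma|\le0.25$. Together with $|\beta-1.85|\le0.08$, this yields
$$\operatorname{Im}z>0,\qquad\operatorname{Re}z\ge0.8,\qquad|h|<0.9,\qquad\operatorname{Re}(z-3/z)\le-1.21 . \tag{15}$$

*Step 2: connecting two zeros.* The critical values of $J$ are $\pm1.6$. Hence $\{|J|\le0.9\}$ consists of two disjoint closed Jordan domains $\Gamma_\pm\ni\pm\mathrm i$, which lie in $|v|<2$ and on which $J$ is injective. By (15) and Rouché's theorem, each contains exactly one zero of $g$. On both, $|g|<1.8$.

The two corresponding values of $z$ are zeros of $\varphi(z)\varphi(1/z)+0.0016$ in the upper half-plane. This function has four zeros, none on the unit circle, and they are symmetric under conjugation and inversion. The two values are therefore exchanged by $z\mapsto1/\bar z$. One lies inside the circle and the other outside.

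Join $\Gamma_+$ to $\Gamma_-$ by the arc $v=e^{\mathrm i\theta}$, $\cos\theta\le0$, and call the union $\Gamma$. On the arc,
$$|\sigma|\le0.727,\qquad\operatorname{Re}\sigma\ge0.613,\qquad|\operatorname{Im}(\sigma^2)|\le0.1512|\sin\theta| .$$
It follows that $|h|\le0.8$ and $\operatorname{Re}h\ge-0.13|\sin\theta|$. Since $J=1.6\cos\theta\le0$,
$$|g|^2\le2.56\cos^2\theta+0.416|\sin\theta\cos\theta|+0.64\le3.22 .$$
Thus $|g|<1.8$ on the connected compact set $\Gamma$.

*Step 3: the end nodes.* Direct substitution gives
$$2g_{\rm e}-g=0.8\Big(v-\frac1v\Big)+\frac{1.6}{v-1.25z}+\Big(z-\frac3z\Big).$$
The first term is imaginary on the arc. On $\Gamma_\pm$, apply (14) to $(0.8\,\mathrm i(v-1/v))^2=2.56-J^2$. This bounds the real part of the first term by $0.81/3.2<0.26$.

Consequently, $\operatorname{Re}v\le(0.9+0.26)/1.6<1$ on $\Gamma$. By (15), the second term has negative real part, and $\operatorname{Re}(2g_{\rm e}-g)\le-0.95$. There is therefore a connected open neighbourhood of $\Gamma$ on which $g$ and $b=g/(2g_{\rm e}-g)$ are holomorphic, with $|g|<1.8$ and $|b|<2$. Let $V$ be its image in the $z$-plane.

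*Step 4: the ridge.* Consider the equation
$$31.5\,\vartheta=\pi/2-\arctan(b\tan\vartheta).$$
For $|\vartheta|\le0.1$, the right-hand side is holomorphic and has modulus below $1.8<3.15$. By Rouché's theorem, there is a unique, simple solution with $|\vartheta|<0.1$. It depends holomorphically on $z\in V$ and satisfies $|\cos\vartheta|>0.99$.

Set $\psi=g/(2\cos\vartheta)$ and $y^j=\cos((j-32.5)\vartheta)$, so that $y\ne0$. At interior nodes, $\psi\,(y^{j-1}+y^{j+1})=gy^j$. With $\alpha=31.5\vartheta$, we have $\cos\alpha=b\tan\vartheta\sin\alpha$, and hence
$$\psi y^2=\tfrac12g\,(\cos\alpha+\sin\alpha\tan\vartheta)=g_{\rm e}\cos\alpha=g_{\rm e}y^1 .$$
The other end is symmetric. Thus $\operatorname{diag}(g_i)y=\psi Wy$, which gives $\chi(z,\psi(z))=0$ outside a finite set, and on all of $V$ by continuity.

Finally, $|\psi|<1.8/1.98=1/1.1$, and $\psi$ vanishes at the two zeros from Step 2. Theorem 1 completes the proof. ∎

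Part (a) is compatible with practical stability, since (3) is only valid while the constraints are inactive. It shows that, for long horizons, no fixed terminal ingredients and no $\Omega_i>0$ as in Assumption 1 make the origin asymptotically stable with the original weights.

## 6. Conclusion

We have shown that a long horizon can destabilise a single exchange of plans per step, through a mechanism that fixed quadratic terminal costs cannot remove. For matched coupling with $\rho(CE)<1$ and Riccati terminal costs, a weighted coupling gain below two excludes this for all admissible subsystem dynamics, and the constant is sharp. The results are local and do not estimate the horizon at which instability sets in. An explicit limit of the spectral radius was obtained only for identical first-order subsystems. Its extension to general networks, feed-through and noisy data remains open.

## References

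Beraha, S., Kahane, J., and Weiss, N.J. (1975). Limits of zeroes of recursively defined polynomials. *Proc. Natl. Acad. Sci. USA*, 72, 4209.

Böttcher, A. and Silbermann, B. (2006). *Analysis of Toeplitz Operators*, 2nd edition. Springer.

Briggs, R.J. (1964). *Electron-Stream Interaction with Plasmas*. MIT Press.

Doyle, J. (1982). Analysis of feedback systems with structured uncertainties. *IEE Proc. D*, 129, 242–250.

Duistermaat, J.J. and van der Kallen, W. (1998). Constant terms in powers of a Laurent polynomial. *Indag. Math.*, 9, 221–231.

Dunbar, W.B. (2007). Distributed receding horizon control of dynamically coupled nonlinear systems. *IEEE Trans. Autom. Control*, 52, 1249–1263.

Farina, M. and Scattolini, R. (2012). Distributed predictive control: A non-cooperative algorithm with neighbor-to-neighbor communication for linear systems. *Automatica*, 48, 1088–1096.

Köhler, M., Berberich, J., Müller, M.A., and Allgöwer, F. (2022). Data-driven distributed MPC of dynamically coupled linear systems. *IFAC-PapersOnLine*, 55(30), 365–370.

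Lumsdaine, A. and Wu, D. (1997). Spectra and pseudospectra of waveform relaxation operators. *SIAM J. Sci. Comput.*, 18, 286–304.

Noroozi, N. and Sharifi, M. (2026). Distributed model predictive control via finite-step control Lyapunov functions. arXiv:2608.22382.

Rawlings, J.B., Mayne, D.Q., and Diehl, M. (2020). *Model Predictive Control: Theory, Computation, and Design*, 2nd edition. Nob Hill.

Salizzoni, G., Hall, S., Nortmann, B., and Kamgarpour, M. (2026). Stability and equilibrium selection in receding horizon linear-quadratic games. arXiv:2612.03437.

Sandstede, B. and Scheel, A. (2000). Absolute and convective instabilities of waves on unbounded and large bounded domains. *Physica D*, 145, 233–277.

Schmidt, P. and Spitzer, F. (1960). The Toeplitz matrices of an arbitrary Laurent polynomial. *Math. Scand.*, 8, 15–38.

Sokal, A.D. (2004). Chromatic roots are dense in the whole complex plane. *Combin. Probab. Comput.*, 13, 221–261.

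Vaccarini, M., Longhi, S., and Katebi, M.R. (2009). Unconstrained networked decentralized model predictive control. *J. Process Control*, 19, 328–339.

Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B.L.M. (2005). A note on persistency of excitation. *Systems & Control Letters*, 54, 325–329.

Zabczyk, J. (1974). Remarks on the control of discrete-time distributed parameter systems. *SIAM J. Control*, 12, 721–735.
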